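# Kernel Weights Can Be Half Noise: A Sharp Limit on Granger Causality by Matrix-valued Gaussian Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sindhwani, Minh and Lozano learn the input and output components of a separable matrix-valued kernel, and read a weighted Granger causal graph from the input weights. We compute the limit of both components in a model with contemporaneously independent nodes. The model is a fixed Markov network of phase vectors, with uniform stationary law and a transition density bounded above and below. Its dynamics are additive, with power-law Fourier coefficients of sufficient finite smoothness. Every node has dimension at least two, and some node at least three. The dictionary is Gaussian, and the regularization parameter is at least $\exp(-l^c)$ for $l$ samples and a suitable $c>0$.

Under sparse regularization and prediction-optimal tuning, exactly half of the limiting weight is assigned according to the dimensions of the nodes, regardless of causation. Half of the output kernel is the normalized innovation covariance. When the largest nodes are not causes, we find the exact loss in prediction needed to reduce the false weight to any given level. In an explicit family of networks, an isolated noise source becomes the strongest estimated cause of every other node.

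## 1 Introduction

Suppose that we observe several multivariate time series and wish to know which of them drive which. Sindhwani, Minh and Lozano [10] regress each series on the past of the network, using a kernel $\sum_a\eta_ak_a\mathbf L$ in which each scalar kernel $k_a$ sees one node. Both $\eta$ and the output matrix $\mathbf L$ are learned. The total weight on the kernels of a node is reported as the strength of its causal edge, and $\mathbf L$ as a description of dependencies within the target. Better hold-out prediction is taken as evidence of a more reliable graph.

Experience with the Lasso suggests that this is roughly safe. Tuning for prediction admits false variables [7, 8], but in fixed dimension their coefficients tend to zero, and a threshold removes them. We show that kernel weights can behave very differently, for two reasons:

- When the regression function lies outside the Gaussian RKHS, the RKHS norm of the fit is dominated by the highest frequencies being fitted. The learned weights reflect only the energy of the data at this cut-off.
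- In our model, the best cut-off for prediction is where signal and noise have equal energy.

We work in the network model of Section 2, with a fixed Gaussian dictionary, squared $l_p$ regularization for $1\le p<2$, and $\lambda\ge\exp(-l^c)$. In this setting we prove the following.

- We give limit formulas for the edge weights, the output kernel and the risk. They hold uniformly over small $\lambda$, so they cover every consistent data-driven tuning. They apply to all stationary points that are no worse than a fixed positive initialization (Theorem 1).
- Every asymptotically optimal tuning, including hold-out validation, gives noise a share of exactly $1/2$ (Theorem 2).
- When no node of largest dimension is a parent, we prove an attained lower bound on the risk of any solution with a smaller false share (Theorem 3).
- We construct networks in which the heaviest estimated edge into each non-isolated node comes from an isolated noise source. No threshold on the weights recovers these graphs (Proposition 1).

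Section 6 contains the proofs of the theorems.

## 2 Network Model & Separable Kernel Learning

There are $N$ nodes, with $N$ fixed. Node $j$ has a phase vector $\theta^j_t$ in the torus $\mathbb T^{d_j}$, observed as $\mathbf x^j_t=(\cos\theta^j_t,\sin\theta^j_t)\in\mathbb R^{2d_j}$. We assume $d_j\ge2$ and $D=\max_jd_j\ge3$. Densities and $L^2$ norms $\|\cdot\|$ refer to the uniform probability measure.

**(A1) Mixing.** The process $\theta_t=(\theta^1_t,\dots,\theta^N_t)$ is a stationary Markov chain with uniform marginal law. Its transition density takes values in $[c_0,C_0]\subset(0,\infty)$.

Thus the regressors at a given time are independent, and no failure below is due to correlated regressors. Fix a target node $i$ and put

$$n=2d_i,\qquad \mathbf y_t=\mathbf x^i_t,\qquad f(\theta)=\mathbb E[\mathbf y_t\mid\theta_{t-1}=\theta],\qquad \varepsilon_t=\mathbf y_t-f(\theta_{t-1}).$$

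The innovation covariance $\boldsymbol\Sigma=\mathbb E\,\varepsilon_t\varepsilon_t^T$ satisfies $\boldsymbol\Sigma\succeq(c_0/2)\mathbf I$.

For a frequency $k$, let $|k|$ be its $l_1$ norm and $\chi_k(\theta)=e^{\mathrm ik\cdot\theta}$. On output vectors, $|\cdot|$ is the Euclidean norm.

**(A2) Additive dynamics of finite smoothness.** We have $f(\theta)=\sum_jf^j(\theta^j)$, with each $f^j$ centered. For some $\alpha>(D+1)/2$, the Fourier coefficients $f_k\in\mathbb C^n$ of $f^j$ satisfy

$$f_kf_k^*=|k|^{-2\alpha-d_j}\big(H_j(k/|k|)+o(1)\big)\qquad(k\in\mathbb Z^{d_j},\ |k|\to\infty).$$

The $H_j$ are continuous matrix-valued functions on the unit $l_1$ spheres, not all identically zero.

Node $j$ is a *parent* if $f^j\ne0$. A parent smoother than the others is allowed and has $H_j=0$. Let $\mu_d$ be the measure on the unit $l_1$ sphere that, on each face, is Lebesgue measure in $d-1$ of the coordinates. Its mass is $2^d/(d-1)!$. Define the real positive semi-definite matrices

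$$\mathbf A_j=\int H_j\,d\mu_{d_j},\qquad \mathbf A=\sum_j\mathbf A_j.$$

**The estimator.** Each node has a fixed, finite, nonempty set of Gaussian kernels $k_a(\mathbf x,\mathbf x')=\exp(-\kappa_a|\mathbf x^j-\mathbf x'^j|^2/2)$, with distinct $\kappa_a>0$. We write $a\in j$ if kernel $a$ belongs to node $j$, and $k_\eta=\sum_a\eta_ak_a$. Given $\theta_0,\dots,\theta_l$, let

$$J(\eta,\mathbf L)=\min_g\ \frac1l\sum_{t=1}^l|\mathbf y_t-g(\theta_{t-1})|^2+\lambda\|g\|^2_{\mathcal H_{k_\eta\mathbf L}}.\tag{1}$$

The minimizer $g$ is the *fit*, and $\|g-f\|^2$ is its *risk*. Fix $p\in[1,2)$ and $\tau>0$, and put $q=p/(2-p)$. The method of [10] with squared $l_p$ regularizer minimizes $J$ subject to

$$\eta\ge0,\qquad\sum_a\eta_a^q\le1,\qquad\mathbf L\succeq0,\qquad\operatorname{tr}\mathbf L\le\tau.\tag{2}$$

It gives the edge $j\to i$ the weight $G_j=\sum_{a\in j}\eta_a$. The sparse case is $p=q=1$.

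**Admissible pairs.** The problem is not convex, so we do not insist on global minimizers. Fix a feasible initialization with all $\eta^0_a>0$ and $\mathbf L^0\succ0$. A pair $(\eta,\mathbf L)$ is *admissible* if it is a Karush–Kuhn–Tucker (KKT) point of $J$ on (2) and $J(\eta,\mathbf L)\le J(\eta^0,\mathbf L^0)$. All global minimizers are admissible. So is any KKT point reached by descent from the initialization.

**Tuning range.** Fix $c$ with

$$\frac1{2\alpha+D}<c<\frac1{2D+1},$$

which (A2) makes possible. Throughout, $\lambda=e^{-u}$ with $u\le U:=l^c$. This range eventually contains every negative power of $l$.

## 3 Limits of the Learned Kernel

Let $N_D$ be the number of nodes of dimension $D$. We use two probability vectors on the nodes:

$$\pi^{\rm sig}_j=\frac{\operatorname{tr}\mathbf A_j}{\operatorname{tr}\mathbf A},\qquad\pi^{\rm noise}_j=\frac{\mathbf 1\{d_j=D\}}{N_D}.$$

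The first is supported on the roughest parents. The second does not depend on the dynamics. For $u\ge3$, put

$$K=\frac u{\log u},\qquad\beta=\frac{\operatorname{tr}\mathbf A}{2\alpha},\qquad\nu=\frac{2^DN_D\operatorname{tr}\boldsymbol\Sigma}{D!},$$

$$r(u)=\beta K^{-2\alpha}+\frac{\nu K^D}l,\qquad s(u)=\frac{D\nu K^D/l}{2\alpha\beta K^{-2\alpha}+D\nu K^D/l}.$$

Here $K$ is the cut-off frequency, $r$ is squared bias plus variance, and $s$ is the share of noise in the energy at the cut-off.

Let $r_l^\star$ be the minimum of $\beta K^{-2\alpha}+\nu K^D/l$ over $K>0$, attained at $K_\star$, and let $\gamma=2\alpha/(2\alpha+D)$. Then $r^\star_l\asymp l^{-\gamma}$ and $s/(1-s)=(K/K_\star)^{2\alpha+D}$. Substitution gives

$$r(u)=\Psi(s(u))\,r_l^\star,\qquad\Psi(s)=(1-\gamma)\Big(\frac{1-s}s\Big)^{\gamma}+\gamma\Big(\frac s{1-s}\Big)^{1-\gamma}.\tag{3}$$

The function $\Psi$ decreases strictly from $\infty$ to $\Psi(1/2)=1$, and then increases strictly to $\infty$.

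### 3.1 The regularization path

**Theorem 1.** *Assume (A1) and (A2). For every $\epsilon>0$ there is $u_0$ such that, with probability tending to one as $l\to\infty$, the following hold simultaneously for all $u\in[u_0,U]$ and all admissible pairs at $\lambda=e^{-u}$. Write $s=s(u)$.*

*(A) For every node $j$,*
$$\big|G_j^q-(1-s)\pi_j^{\rm sig}-s\,\pi_j^{\rm noise}\big|\le\epsilon.$$

*(B) The output kernel satisfies*
$$\Big\|\frac{\mathbf L}\tau-(1-s)\frac{\mathbf A}{\operatorname{tr}\mathbf A}-s\frac{\boldsymbol\Sigma}{\operatorname{tr}\boldsymbol\Sigma}\Big\|_F\le\epsilon.$$

*(C) The risk lies between $(1-\epsilon)\Psi(s)r_l^\star$ and $(1+\epsilon)\Psi(s)r_l^\star$.*

*Moreover, for each fixed $u_0$, the risk of every feasible fit with $u\le u_0$ is at least a positive constant independent of $l$.*

In particular, $r^\star_l$ is asymptotically the best risk of an admissible pair in the tuning range. Any tuning whose risk tends to zero has $u\to\infty$ and obeys (A) and (B). Under such a tuning, a parent with $H_j=0$ and $d_j<D$ receives vanishing weight, however large its effect is compared with the others.

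### 3.2 Tuning for prediction

By *hold-out tuning* we mean the following. Compute one admissible pair from $\theta_0,\dots,\theta_l$ for each integer $u\in[0,U]$. Then select the fit with the least squared error on the observations $t=l+2,\dots,2l+1$.

**Theorem 2.** *Assume (A1) and (A2). Hold-out tuning has risk $(1+o_P(1))r_l^\star$. For every data-dependent choice of $u\le U$ and of an admissible pair with this risk,*

$$G_j^q\to\tfrac12\pi_j^{\rm sig}+\tfrac12\pi_j^{\rm noise},\qquad\mathbf L\to\frac\tau2\Big(\frac{\mathbf A}{\operatorname{tr}\mathbf A}+\frac{\boldsymbol\Sigma}{\operatorname{tr}\boldsymbol\Sigma}\Big)$$

*in probability.*

The share $1/2$ does not depend on the signal-to-noise ratio, the smoothness, the bandwidths or the number of nodes.

### 3.3 The price of a smaller false weight

Define the *false share* $\Phi=\sum_{j:\,f^j=0}G_j^q$. For $p=1$ it is the total weight of the false edges into the target.

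**Theorem 3.** *Assume (A1) and (A2), and that no node of dimension $D$ is a parent. Let $s_0\in(0,1/2]$.*

*(A) For every $\epsilon>0$, with probability tending to one, every admissible pair at every $u\le U$ satisfies*
$$\Phi\le s_0\quad\Longrightarrow\quad\|g-f\|^2\ge(1-\epsilon)\,\Psi(s_0)\,r_l^\star.$$

*(B) There is a deterministic tuning under which $\Phi\to s_0$ and $\|g-f\|^2/r_l^\star\to\Psi(s_0)$ in probability, for any choice of admissible pairs.*

Since $\Psi(s_0)\to\infty$ as $s_0\to0$, no tuning in the range has both a vanishing false share and risk $O_P(r^\star_l)$. For $\alpha=D=3$, lowering the false share to one percent multiplies the risk by more than seven.

## 4 Application: An Isolated Node Becomes the Hub

**Proposition 1.** *Take any directed graph on nodes $1,\dots,N-1$ in which every node has at least two parents, and add an isolated node $N$. There is a network with exactly this Granger causal graph, in which node $N$ is i.i.d. and independent of all other nodes, with the following property. For any fixed Gaussian dictionary as in Section 2, with $p=1$ and hold-out tuning, the weights into each node $i<N$ converge in probability to*

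- *$1/2$ on the false edge $N\to i$;*
- *$1/4$ on each of two true edges;*
- *$0$ on all remaining edges, true or false.*

*Proof.* Let $d_j=2$ for $j<N$, and $d_N=3$. Mark two incoming edges at each node $i<N$. For an edge $j\to i$, define a real centered function on $\mathbb T^2$ by

$$\phi_{ij}(\vartheta)=\cos\vartheta_1+\delta\,\mathbf 1\{j\to i\text{ is marked}\}\sum_{k\in\mathbb Z^2\setminus\{0\}}|k|^{-4}\chi_k(\vartheta),$$

where $\delta>0$ is arbitrary. The series converges absolutely. Set

$$P(\theta,\theta')=1+2b\sum_{j\to i}\phi_{ij}(\theta^j)\cos\theta'^{\,i}_1,$$

where the sum is over all edges and $b>0$ is small enough that $1/2\le P\le3/2$. The integral of $P$ in either argument is one, so (A1) holds. Node $N$ does not appear in $P$, so it is i.i.d. and independent of the rest.

Given the past, $\theta^i_t$ has density $1+2b\cos\vartheta_1\sum_{j:\,j\to i}\phi_{ij}(\theta^j_{t-1})$. The causal graph is therefore the prescribed one, both in mean and in distribution. For target $i$, each parent contributes $f^j=b\,\phi_{ij}\mathbf e_1$. Hence (A2) holds with $\alpha=3$, and $\pi^{\rm sig}$ is uniform on the two marked parents. Since $\pi_N^{\rm noise}=1$, Theorem 2 gives the result. ∎

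**Remarks.** As $\delta$ can be arbitrarily small, the conditional means are arbitrarily close to linear functions of the observations. With probability tending to one, any threshold that removes the edge $N\to i$ also removes every true edge into $i$.

The fitted function does contain the correct graph. Its centered additive components $g^j$ satisfy $\sum_j\|g^j-f^j\|^2\le\|g-f\|^2$ by orthogonality. Under hold-out tuning, thresholding $\|g^j\|$ at $l^{-\gamma/4}$ therefore recovers the parents with probability tending to one. The obstruction lies in using kernel weights as causal strengths.

## 5 Related work and Conclusion

The estimator is due to Sindhwani, Minh and Lozano [10], building on output kernel learning [2]. Gregorová, Kalousis and Marchand-Maillet [4] later inferred Granger graphs from related matrix-valued kernel combinations tuned by cross-validation.

The closest theory concerns selection in scalar multiple kernel learning. Bach [1] and Suzuki, Tomioka and Sugiyama [12] give conditions for support consistency when the true components belong to their RKHSs. Those components have finite RKHS norms, which the weights can estimate. Under (A2) some of these norms are infinite, and Theorem 1 identifies what the weights estimate instead. The estimators of [5, 9] add empirical $L^2$ penalties, and our lower bound does not apply to them.

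A conflict between prediction and exact selection is well known in parametric models [7, 8, 13]. Our results concern the sizes of the false weights, which stay of order one and can exceed all the true weights. They also cover the learned output kernel and serially dependent data. The importance of high frequencies for covariance parameters is a familiar theme in spatial statistics [11]. Our lattice point count uses the classical method of van der Corput [3].

We do not treat dependent regressors, a growing number of nodes, bandwidths that shrink with $l$, or $\lambda<e^{-l^c}$. The results are asymptotic and make no claim about the particular gene network reported in [10].

## References

[1] F. Bach. Consistency of the group Lasso and multiple kernel learning. *JMLR*, 9, 2008.

[2] F. Dinuzzo, C. S. Ong, P. Gehler and G. Pillonetto. Learning output kernels with block coordinate descent. *ICML*, 2011.

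[3] S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[4] M. Gregorová, A. Kalousis and S. Marchand-Maillet. Forecasting and Granger modelling with non-linear dynamical dependencies. arXiv:1706.08811, 2017.

[5] V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *Annals of Statistics*, 38, 2010.

[6] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[7] C. Leng, Y. Lin and G. Wahba. A note on the Lasso and related procedures in model selection. *Statistica Sinica*, 16, 2006.

[8] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Annals of Statistics*, 34, 2006.

[9] G. Raskutti, M. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR*, 13, 2012.

[10] V. Sindhwani, H. Q. Minh and A. C. Lozano. Scalable matrix-valued kernel learning for high-dimensional nonlinear multivariate regression and Granger causality. *UAI*, 2013; arXiv:1210.4792.

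[11] M. L. Stein. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

[12] T. Suzuki, R. Tomioka and M. Sugiyama. Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization. arXiv:1103.5201, 2011.

[13] Y. Yang. Can the strengths of AIC and BIC be shared? *Biometrika*, 92, 2005.

## 6 Supplementary Material

Constants $C$ may depend on the model, the dictionary, $\tau$ and the initialization, but not on $l$ or $u$.

### 6.1 Eigenvalues near the cut-off

On $\mathbb T^d$, the Gaussian kernel equals $\prod_m\exp(\kappa(\cos(\theta_m-\theta'_m)-1))$. Its eigenfunctions are the $\chi_k$, with eigenvalues $\prod_me^{-\kappa}I_{|k_m|}(\kappa)$, where $I$ denotes the modified Bessel function. We need to count the eigenvalues in a window of bounded logarithmic width.

**Lemma 1.** *Let $d\ge2$ and $\kappa>0$, and write these eigenvalues as $e^{-u_k}$. Then $u_k=|k|\log|k|+O(|k|)$ for $k\neq0$. For fixed $x<x'$ and continuous $\psi$ on the unit $l_1$ sphere, as $u\to\infty$,*

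$$\sum_{k:\ u_k-u\in[x,x')}\psi(k/|k|)=\frac{K^d}u\Big((x'-x)\int\psi\,d\mu_d+o(1)\Big),$$

*and $|k|\sim K$ uniformly in this sum.*

*Proof.* Let $F(y)=\log\Gamma(y+1)-y\log(\kappa/2)+\kappa$. The power series of the Bessel function gives

$$u_k=\sum_m\Big(F(|k_m|)+O\big(1/(1+|k_m|)\big)\Big).$$

Stirling's formula and $d^{-|k|}|k|!\le\prod_m|k_m|!\le|k|!$ give the first assertion. It implies $|k|\sim K$ in the window.

Fix a closed box $Q\subset\{y\in[0,1]^{d-1}:\sum_m y_m<1\}$. We claim that the number of nonnegative $k$ in the window with $k'=(k_1,\dots,k_{d-1})\in KQ$ is

$$(x'-x)(\operatorname{vol}Q+o(1))\,K^{d-1}/\log K.\tag{4}$$

For these points $k_d\asymp K$. In that range, increasing $k_d$ by one increases $u_k$ by $(1+o(1))\log K$, so each $k'$ contributes at most one point. We may therefore discard all $k'$ with a coordinate below $K/\log^2K$. For the remaining points, $u_k=\sum_mF(k_m)+o(1)$. By slightly enlarging and shrinking the window, it suffices to prove (4) with $u_k$ replaced by this sum.

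Fix $k_2,\dots,k_{d-1}$. For $v\in\{u+x,u+x'\}$, define $h_v(y)\asymp K$ on the range of $k_1$ by

$$F(y)+F(k_2)+\dots+F(k_{d-1})+F(h_v(y))=v.$$

On $[K/\log^2K,\,2K]$ we have $F'(y)\sim\log K$ and $F''(y)\sim1/y$. Consequently, uniformly,

$$h_{u+x'}-h_{u+x}\sim\frac{x'-x}{\log K},\qquad-h_v''=\frac{F''(y)+F''(h_v)(h_v')^2}{F'(h_v)}=K^{-1+o(1)}.$$

An interval $[h,\tilde h)$ contains $\tilde h-h+\{-\tilde h\}-\{-h\}$ integers, where braces denote fractional parts. The lengths sum to the main term in (4). For the fractional parts we use two classical estimates, for sums over an integer interval of length at most $K$:

- If $\varphi\in C^2$ and $0<\Lambda\le|\varphi''|\le b\Lambda$, then $|\sum_ye^{2\pi\mathrm i\varphi(y)}|\le C(bK\Lambda^{1/2}+\Lambda^{-1/2})$ [3, Theorem 2.2].
- For real $h$ and every integer $M\ge1$, the Erdős–Turán and Koksma inequalities [6, Chapter 2] give
$$\Big|\sum_y\big(\{-h(y)\}-\tfrac12\big)\Big|\le C\Big(\frac KM+\sum_{m\le M}\frac1m\Big|\sum_ye^{2\pi\mathrm imh(y)}\Big|\Big).$$

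For $h=h_v$, the first estimate bounds the inner sum by $m^{1/2}K^{1/2+o(1)}$. With $M=\lceil K^{1/3}\rceil$, the second then gives $K^{2/3+o(1)}$. Summing over $k_2,\dots,k_{d-1}$ leaves an error $K^{d-4/3+o(1)}$. This proves (4).

Any coordinate can play the role of $k_d$, so every point of the positive face of the sphere has a relative neighborhood described by such a box. Degenerate boxes show that points with a zero coordinate are negligible. By sign symmetry, the directions $k/|k|$ therefore converge weakly, after normalization, to $(x'-x)\mu_d$. Finally, $K^{d-1}/\log K\sim K^d/u$. ∎

### 6.2 Exact identities in the Fourier basis

Regard the lattices $\mathbb Z^{d_j}$ as sets of frequencies on the product torus, meeting only at $0$. For $a\in j$, let $\sigma_{a,k}=e^{-u_{a,k}}$ be the eigenvalue of $k_a$ at $k\in\mathbb Z^{d_j}$, and put $\sigma_{a,k}=0$ at other frequencies.

Let $a_j$ be the kernel of node $j$ with the largest $\kappa_a$. We call it *narrow*, and the other kernels of that node *wide*. The Bessel series gives

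$$\sigma_{a,k}/\sigma_{a_j,k}\le C(\kappa_a/\kappa_{a_j})^{|k|}\qquad(a\in j).\tag{5}$$

From now on, $u_k=u_{a_j,k}$ for nonzero $k\in\mathbb Z^{d_j}$, and $u_k=0$ at the zero frequency.

Consider any $0\le\eta_a\le1$ and $0\preceq\mathbf L\preceq\tau\mathbf I$, with fit $g$ and residuals $R_t=\mathbf y_t-g(\theta_{t-1})$. Define

$$t_k=\frac1\lambda\sum_a\eta_a\sigma_{a,k},\qquad\mathbf T_k=t_k\mathbf L,$$

$$\rho_k=\frac1l\sum_tR_t\overline{\chi_k(\theta_{t-1})},\qquad\xi_k=\frac1l\sum_t\varepsilon_t\overline{\chi_k(\theta_{t-1})},\qquad z_k=f_k+\xi_k,$$

$$\omega_k=\frac1l\sum_t(f-g)(\theta_{t-1})\overline{\chi_k(\theta_{t-1})}-(f_k-g_k).$$

The normal equation for (1) is $g=(\lambda l)^{-1}\sum_tk_\eta(\cdot,\theta_{t-1})\mathbf LR_t$. Also $\rho_k+g_k=z_k+\omega_k$ by definition. Hence

$$g_k=\mathbf T_k\rho_k,\qquad\rho_k=(\mathbf I+\mathbf T_k)^{-1}(z_k+\omega_k).\tag{6}$$

With $\mathbf K_\eta$ the Gram matrix and $\mathbf y$ the stacked responses, $J=l^{-1}\mathbf y^T(\mathbf I+\mathbf K_\eta\otimes\mathbf L/(\lambda l))^{-1}\mathbf y$. For two parameter pairs, the resolvent identity gives

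$$J-J'=\sum_k\rho_k^*(\mathbf T_k'-\mathbf T_k)\rho_k',\qquad dJ=-\sum_k\rho_k^*(d\mathbf T_k)\rho_k.\tag{7}$$

Comparison with $g=0$ in (1) shows $|\rho_k|\le C$. Boundedness of $\mathbf y_t$ gives $|z_k|\le C$.

Let $B=\{k:|k|\le U\}$ and $\Delta(u)=r(u)/u$. For $3\le u\le U$, Lemma 1 and the definition of $r$ give

$$\sum_{k\notin B}\|\mathbf T_k\|=O(e^{-U}),\qquad\Delta(u)\ge\beta U^{-2\alpha-1}.\tag{8}$$

Thus frequencies outside $B$ make a contribution to $g$ and to (7) that is smaller than every power of $1/l$, and so is $o(\Delta)$.

### 6.3 Concentration of the energy at the cut-off

Define

$$\mathbf E_j(u)=\frac1u\Big(K^{-2\alpha}\mathbf A_j+\pi_j^{\rm noise}\,\frac{D\nu K^D}l\,\frac{\boldsymbol\Sigma}{\operatorname{tr}\boldsymbol\Sigma}\Big).$$

**Lemma 2.** *There are events $\mathcal E_l$, with probability tending to one, such that the following hold along every sequence with $l\to\infty$, outcomes in $\mathcal E_l$, $u\to\infty$ and $u\le U$.*

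*(i) Let $a\in j$. Suppose that real weights satisfy $|\varphi_k|\le Ce^{-|u_{a,k}-u|}$. Suppose also that, for a continuous $\varphi$, we have $\varphi_k-\varphi(u_{a,k}-u)\to0$ uniformly on bounded ranges of $u_{a,k}-u$. The weights may depend on the data. Then*
$$\sum_{k\in\mathbb Z^{d_j}}\varphi_kz_kz_k^*=\mathbf E_j(u)\int_{\mathbb R}\varphi+o(\Delta(u)).$$

*(ii) The function $g^\sharp=\sum_{u_k<u}z_k\chi_k$ satisfies $\|g^\sharp-f\|^2=(1+o(1))r(u)$.*

*(iii) Uniformly over the fits of Section 6.2,*
$$|\omega|^2:=\sum_{k\in B}|\omega_k|^2=o(1)\,\frac{\|f-g\|^2+r(u)}u.$$

*Proof.* **Second moments.** By (A1), the transition operator is $c_0$ times the projection onto constants plus $1-c_0$ times a doubly stochastic operator. Its norm on centered $L^2$ functions is thus at most $1-c_0$. Therefore

$$\operatorname{Var}\Big(\frac1l\sum_th(\theta_{t-1})\Big)\le\frac{C\|h\|^2}l.\tag{9}$$

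Let $\hat{\boldsymbol\Sigma}=l^{-1}\sum_t\varepsilon_t\varepsilon_t^T$. Subtracting conditional means leaves bounded martingale differences, and (9) applies to the conditional means. So $\hat{\boldsymbol\Sigma}\to\boldsymbol\Sigma$ in probability.

Let $S=-S$ be a finite set of frequencies, and $f_S=\sum_{k\in S}f_k\chi_k$. Since $\sum_S\xi_kf_k^*=l^{-1}\sum_t\varepsilon_tf_S(\theta_{t-1})^T$ is a martingale average,

$$\mathbb E\Big\|\sum_S\xi_kf_k^*\Big\|_F^2\le C\|f_S\|^2/l.\tag{10}$$

Next put $h=\sum_S\chi_k$, so that $\|h\|^2=|S|$. The matrix $\sum_S\xi_k\xi_k^*-|S|\hat{\boldsymbol\Sigma}/l$ equals $l^{-2}\sum_t\varepsilon_tV_t^T$ plus its transpose, where

$$V_t=\sum_{t'<t}\varepsilon_{t'}\,h(\theta_{t'-1}-\theta_{t-1}).$$

The vector $V_t$ is determined by $\theta_0,\dots,\theta_{t-1}$. Its term with $t'=t-1$ has second moment at most $C|S|$, by the density bound. Conditioning on $\theta_0,\dots,\theta_{t-2}$ bounds the second moment of the remaining sum by

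$$C_0\int\mathbb E\Big|\sum_{t'\le t-2}\varepsilon_{t'}h(\theta_{t'-1}-\theta)\Big|^2d\theta\le Cl|S|.$$

Orthogonality of martingale differences now gives

$$\mathbb E\Big\|\sum_S\xi_k\xi_k^*-|S|\hat{\boldsymbol\Sigma}/l\Big\|_F^2\le C|S|/l^2.\tag{11}$$

**Part (i).** For each fixed $v$, we have $l\Delta(v)\to\infty$. Also $l\Delta(v)\ge\nu v^{D-1}/\log^Dv$. Since $D\ge3$, dominated convergence yields

$$\sum_{v=3}^\infty\frac1{l\Delta(v)}\to0.\tag{12}$$

We shall also use the elementary bound

$$\Delta(v)/\Delta(u)\le C(1+|v-u|)^C\qquad(u,v\ge3).\tag{13}$$

Fix an integer $m\ge1$. For $v\in m^{-1}\mathbb Z$ with $v\ge3$, consider the shell $S=\{k:u_{a,k}\in[v,v+1/m)\}$. Lemma 1 and (A2) give $\|f_S\|^2+|S|/l\le C\Delta(v)$. By (10), (11) and Chebyshev's inequality, the bound

$$\Big\|\sum_Sz_kz_k^*-\sum_Sf_kf_k^*-|S|\hat{\boldsymbol\Sigma}/l\Big\|_F\le\Delta(v)/m^2\tag{14}$$

fails with probability at most $Cm^4/(l\Delta(v))$. By (12) and (13), it holds for all kernels and all these shells with probability tending to one. This remains true simultaneously for all $m\le m_l$, if $m_l\to\infty$ slowly enough. We include these bounds in $\mathcal E_l$, together with a deterministic $o(1)$ bound on $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma$.

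Approximate a fixed window from inside and outside by unions of such shells. Apply (14) and Lemma 1, and then let $m\to\infty$. Since the summands are positive semi-definite, we obtain

$$\sum_{u_{a,k}-u\in[x,x')}z_kz_k^*=(x'-x)\mathbf E_j(u)+o(\Delta(u)).$$

Approximation by step functions proves (i) on each bounded range of $u_{a,k}-u$.

For the tails, (14) with $m=1$ bounds the energy of each unit shell by $C\Delta(v)$. By (13) and the exponential bound on the weights, the shells with $|v-u|>x$ contribute at most $Ce^{-x/2}\Delta(u)$. The finitely many frequencies with $u_{a,k}<3$ contribute $O(e^{-u})=o(\Delta(u))$.

**Part (ii).** We have

$$\|g^\sharp-f\|^2=\sum_{u_k\ge u}|f_k|^2+\sum_{u_k<u}|\xi_k|^2.$$

In each lattice, the set $\{u_k<u\}$ lies between $l_1$ balls of radii $(1\pm o(1))K$. By (A2), the first sum is $(1+o(1))\beta K^{-2\alpha}$. The second sum has $(1+o(1))2^DN_DK^D/D!$ terms.

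Apply (11) to $S=\{u_k<v\}$ for integers $v\ge3$. The probability that $\sum_S|\xi_k|^2$ differs from $|S|\operatorname{tr}\hat{\boldsymbol\Sigma}/l$ by more than $r(v)/m$ is at most $Cm^2/(lr(v))$. By (12), we may exclude all these deviations from $\mathcal E_l$ for $m=m_l$. Monotonicity in $v$ handles non-integer $u$, because $r(v+1)/r(v)\to1$ uniformly in $l$. This proves (ii).

**Part (iii).** Let $\hat{\mathbf G}$ be the empirical Gram matrix of the characters in $B$, and let $f^>=f-f_B$. We have $|B|\le CU^D$ and $\|f^>\|^2\le CU^{-2\alpha}$. By (9),

$$\mathbb E\|\hat{\mathbf G}-\mathbf I\|_F^2\le\frac{CU^{2D}}l,\qquad\mathbb E\sum_{k\in B}\Big|\frac1l\sum_tf^>(\theta_{t-1})\overline{\chi_k(\theta_{t-1})}\Big|^2\le\frac{CU^{D-2\alpha}}l.\tag{15}$$

Since $U^{2D+1}/l\to0$, we may require on $\mathcal E_l$ that these two random quantities be $o(1/U)$ and $o(U^{-2\alpha-1})$, respectively.

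On $B$, the vector $\omega$ is the sum of three terms: $\hat{\mathbf G}-\mathbf I$ applied to the coefficients of $f-g$ in $B$, the empirical coefficients of $f^>$, and those of $-(g-g_B)$. The last term is negligible by (8). This proves (iii). ∎

### 6.4 Proof of Theorem 1

Suppose first that $u\le u_0$. Then (5) and (6) give $|g_k|\le Ce^{u_0-u_k}$, which decays faster than every power of $|k|$. By (A2), some fixed $k$ has $|f_k|$ larger than this bound. This proves the last assertion of the theorem.

For (A)–(C), take any sequence as in Lemma 2 and any admissible pairs along it. It suffices to show that the errors tend to zero along a subsequence. Indeed, if the theorem failed for some $\epsilon$, we could choose such a sequence with an error above $\epsilon$ at every term. Write $r=r(u)$ and $\Delta=\Delta(u)$.

**Step 1: The risk.** Let a superscript $+$ refer to the parameters $\eta_a=1$ for all $a$, and $\mathbf L=\tau\mathbf I$. They need not be feasible. By (5), $\mathbf T_k^+$ is a scalar matrix of size $\asymp e^{u-u_k}$, and $\mathbf T_k^+\succeq\mathbf T_k$. For any pair as in Section 6.2, put

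$$\mathbf M_k=(\mathbf I+\mathbf T_k)^{-1}-(\mathbf I+\mathbf T_k^+)^{-1},\qquad X=\sum_{k\in B}z_k^*\mathbf M_kz_k.$$

Then $0\preceq\mathbf M_k\preceq\mathbf I$, and (6) gives

$$g_k=\mathbf T_k^+(\mathbf I+\mathbf T_k^+)^{-1}z_k-\mathbf M_kz_k+\mathbf T_k(\mathbf I+\mathbf T_k)^{-1}\omega_k.$$

The first multiplier differs from $\mathbf 1\{u_k<u\}\mathbf I$ by at most $Ce^{-|u_k-u|}$. By Lemma 2(i) and (8),

$$\|g-g^\sharp\|^2\le C(\Delta+X+|\omega|^2).\tag{16}$$

Insert (16) and Lemma 2(ii) into Lemma 2(iii), and absorb the term $|\omega|^2$. The result is $|\omega|^2=o(\Delta+X)$. In particular, $|\omega^+|^2=o(\Delta)$.

Now (6), (7) and the Cauchy–Schwarz inequality give

$$J-J^+=\sum_{k\in B}(z_k+\omega_k)^*\mathbf M_k(z_k+\omega_k^+)+o(\Delta)=X+o(X+\Delta).$$

At the initialization, $\mathbf T_k\succeq C^{-1}\mathbf T_k^+$. There $\|\mathbf M_k\|\le Ce^{-|u_k-u|}$, so $X=O(\Delta)$ and $J-J^+=O(\Delta)$. An admissible pair has no larger value of $J$. For it, we conclude that

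$$X=O(\Delta),\qquad|\omega|^2=o(\Delta).\tag{17}$$

Since $\Delta=r/u=o(r)$, (16) and Lemma 2(ii) give $\|g-f\|^2=(1+o(1))r$. With (3), this proves (C).

**Step 2: Vanishing parameters face vanishing energy.** Write the spectral decomposition $\mathbf L=\sum_{b=1}^nL_bv_bv_b^T$. Pass to a subsequence along which

$$\eta_a\to\bar\eta_a,\qquad L_b\to\bar L_b,\qquad v_b\to\bar v_b,\qquad\mathbf E_j(u)/\Delta\to\bar{\mathbf E}_j.$$

Put $\bar{\mathbf E}=\sum_j\bar{\mathbf E}_j$. From the definitions, $\operatorname{tr}\bar{\mathbf E}\ge\min(2\alpha,D)>0$. We claim that

$$\bar\eta_{a_j}\bar L_b=0\quad\Longrightarrow\quad\bar v_b^T\bar{\mathbf E}_j\bar v_b=0.\tag{18}$$

Assume $\bar\eta_{a_j}\bar L_b=0$, and consider $k\in\mathbb Z^{d_j}$ with $u_k-u$ in a bounded subset of $(-\infty,0]$. These frequencies eventually lie in $B$. By (5), $t_kL_b\to0$ uniformly on them, while $\mathbf T_k^+\succeq\tau\mathbf I$. Hence

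$$\mathbf M_k\succeq\Big(\frac\tau{1+\tau}-o(1)\Big)v_bv_b^T.$$

For any continuous $0\le\varphi\le1$ with compact support in $(-\infty,0]$, Lemma 2(i) therefore gives

$$\liminf\frac X\Delta\ge\frac\tau{1+\tau}\,\bar v_b^T\bar{\mathbf E}_j\bar v_b\int\varphi.$$

The integral can be arbitrarily large, so (17) implies (18).

**Step 3: Stationarity.** Define real positive semi-definite matrices and their total trace by

$$\mathbf W_a=\frac{\eta_a}\lambda\sum_k\sigma_{a,k}\mathbf L^{1/2}\rho_k\rho_k^*\mathbf L^{1/2},\qquad w=\sum_a\operatorname{tr}\mathbf W_a.$$

By (7), $\operatorname{tr}\mathbf W_a=-\eta_a\,\partial J/\partial\eta_a$ and $\sum_a\mathbf W_a=-\mathbf L^{1/2}(\nabla_{\mathbf L}J)\mathbf L^{1/2}$. The KKT conditions make these proportional to $\eta_a^q$ and to $\mathbf L$, respectively. Summing and using complementary slackness identifies the multipliers:

$$\operatorname{tr}\mathbf W_a=w\,\eta_a^q,\qquad\sum_a\mathbf W_a=\frac w\tau\mathbf L.\tag{19}$$

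**Step 4: The limit of $\mathbf W_a$.** Let $a\in j$ and suppose $\bar\eta_a\bar L_b\bar L_{b'}>0$. By (6),

$$v_b^T\mathbf W_av_{b'}=\sum_k\varphi_k\,v_b^T(z_k+\omega_k)(z_k+\omega_k)^*v_{b'},\qquad\varphi_k=\frac{(\eta_a\sigma_{a,k}/\lambda)\sqrt{L_bL_{b'}}}{(1+t_kL_b)(1+t_kL_{b'})}.$$

Since $t_k\ge\eta_a\sigma_{a,k}/\lambda$, we have $\varphi_k\le Ce^{-|u_{a,k}-u|}$. By (8), (17), Lemma 2(i) and Cauchy–Schwarz, deleting $\omega$ changes the sum by $o(\Delta)$.

If $a$ is narrow, then (5) gives $t_k\sim\bar\eta_ae^{u-u_{a,k}}$ on bounded ranges of $u_{a,k}-u$. Lemma 2(i) and a change of variable yield

$$\frac{v_b^T\mathbf W_av_{b'}}\Delta\to m_{bb'}\,\bar v_b^T\bar{\mathbf E}_j\bar v_{b'},\qquad m_{bb'}=\int_0^\infty\frac{\sqrt{\bar L_b\bar L_{b'}}\;dt}{(1+t\bar L_b)(1+t\bar L_{b'})}.\tag{20}$$

Here $m_{bb'}>0$ does not depend on $a$, and $m_{bb}=1$.

If $a$ is wide, then $v_b^T\mathbf W_av_b=o(\Delta)$. There are two cases. When $\bar\eta_{a_j}>0$, (5) shows that $\varphi_k\to0$ on bounded ranges of $u_{a,k}-u$, and Lemma 2(i) applies with $\varphi=0$. When $\bar\eta_{a_j}=0$, apply Lemma 2(i) to the dominating weights $Ce^{-|u_{a,k}-u|}$ and use (18).

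It remains to consider pairs with $\bar\eta_a\bar L_b=0$. For these, (19) gives

$$v_b^T\mathbf W_av_b\le w\min(\eta_a^q,\ L_b/\tau)=o(w).$$

Summing over all $a$ and $b$ gives $w=O(\Delta)+o(w)$, so $w=O(\Delta)$. These remaining entries are therefore $o(\Delta)$. Together with (18), we have shown for every $a\in j$ and every $b$ that

$$\frac{v_b^T\mathbf W_av_b}\Delta\to\begin{cases}\bar v_b^T\bar{\mathbf E}_j\bar v_b&\text{if }a\text{ is narrow},\\0&\text{if }a\text{ is wide}.\end{cases}\tag{21}$$

**Step 5: Identification.** By (21), $w/\Delta\to\operatorname{tr}\bar{\mathbf E}>0$. Then (19) gives $\bar\eta_a=0$ for wide kernels, and

$$\bar\eta_{a_j}^{\,q}=\frac{\operatorname{tr}\bar{\mathbf E}_j}{\operatorname{tr}\bar{\mathbf E}},\qquad\frac{\bar L_b}\tau=\frac{\bar v_b^T\bar{\mathbf E}\bar v_b}{\operatorname{tr}\bar{\mathbf E}}.$$

We check that $\bar v_b^T\bar{\mathbf E}\bar v_{b'}=0$ for $b\ne b'$. If $\bar L_b\bar L_{b'}=0$, this follows from $\bar{\mathbf E}\succeq0$ and a vanishing diagonal entry.

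Otherwise, use the identity $\sum_av_b^T\mathbf W_av_{b'}=0$ from (19). Kernels with $\bar\eta_a=0$ have $\mathbf W_a=o(\Delta)$, and nodes with $\bar\eta_{a_j}=0$ have $\bar{\mathbf E}_j=0$. Summing (20) over the remaining kernels gives $m_{bb'}\bar v_b^T\bar{\mathbf E}\bar v_{b'}=0$, as required.

Hence $G_j^q\to\operatorname{tr}\bar{\mathbf E}_j/\operatorname{tr}\bar{\mathbf E}$ and $\mathbf L/\tau\to\bar{\mathbf E}/\operatorname{tr}\bar{\mathbf E}$. Finally, the definitions give

$$\frac{\mathbf E_j(u)}{\sum_{j'}\operatorname{tr}\mathbf E_{j'}(u)}=(1-s(u))\frac{\mathbf A_j}{\operatorname{tr}\mathbf A}+s(u)\,\pi_j^{\rm noise}\frac{\boldsymbol\Sigma}{\operatorname{tr}\boldsymbol\Sigma}.$$

Taking traces proves (A), and summing over $j$ proves (B). ∎

### 6.5 Proofs of Theorems 2 and 3

For fixed $s_0\in(0,1)$, the equation $s(u)=s_0$ gives $K\asymp l^{1/(2\alpha+D)}$. Its solution therefore satisfies $u\to\infty$ and $u=o(U)$. Rounding $u$ to an integer changes $s(u)$ by $o(1)$.

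*Proof of Theorem 2.* Suppose that a tuning has risk $(1+o_P(1))r_l^\star$. The last assertion of Theorem 1 forces $u\to\infty$ in probability. Part (C) then gives $\Psi(s(u))\to1$, so $s(u)\to1/2$. Parts (A) and (B) give the stated limits.

It remains to show that hold-out tuning has this risk. Let $h_u$ be $f$ minus the fit at grid point $u$. By Theorem 1,

$$\min_u\|h_u\|^2=(1+o_P(1))r_l^\star.$$

Moreover, for some fixed $u_0$ and with probability tending to one, $\|h_u\|^2\ge r(u)/2$ for all grid points $u\ge u_0$, while the other risks are bounded away from zero. By (12),

$$\sum_u\frac1{l\|h_u\|^2}=o_P(1).\tag{22}$$

Up to a term independent of $u$, the validation error is

$$\|h_u\|_{\rm val}^2+\frac2l\sum_{t=l+2}^{2l+1}\varepsilon_t^Th_u(\theta_{t-1}),$$

where $\|\cdot\|_{\rm val}$ is the empirical norm on the validation inputs.

By stationarity, the Gram matrix bound in (15) applies to those inputs. The part of each fit outside $B$ is negligible by (8). Both $\|f^>\|^2$ and $\|f^>\|_{\rm val}^2$ are $O_P(U^{-2\alpha})$, which is $o_P(r_l^\star)$ because $c>1/(2\alpha+D)$. Thus $\|h_u\|^2_{\rm val}=(1+o_P(1))\|h_u\|^2$ uniformly on the grid.

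Conditionally on the training data, the second term is a martingale average. Its variance is at most $C\|h_u\|^2/l$, by the density bound. Chebyshev's inequality and (22) show that it is $o_P(1)\|h_u\|^2$ uniformly on the grid. The selected fit therefore has risk $(1+o_P(1))\min_u\|h_u\|^2$. ∎

*Proof of Theorem 3.* The non-parents have total mass zero under $\pi^{\rm sig}$ and total mass one under $\pi^{\rm noise}$. Apply Theorem 1 with tolerance $\epsilon'$. For $u\ge u_0$, the condition $\Phi\le s_0$ implies $s(u)\le s_0+N\epsilon'$. The risk is then at least

$$(1-\epsilon')\,r_l^\star\inf_{0<s\le s_0+N\epsilon'}\Psi(s).$$

As $\epsilon'\to0$, the infimum tends to $\Psi(s_0)$. For $u\le u_0$, the risk is bounded below by a positive constant, which eventually exceeds $\Psi(s_0)r_l^\star$. This proves (A).

For (B), choose $u$ with $s(u)=s_0$ and apply parts (A) and (C) of Theorem 1. ∎
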